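# Sharp Sample and Depth Thresholds for Recursive Mean Estimation of Noisy Planar Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merging observations two at a time along geodesics is a cheap and parallel substitute for computing a Fréchet mean. We determine its statistical price on Kendall's space of planar shapes with $k+1$ landmarks, under isotropic Gaussian landmark noise and for trees chosen independently of the data. Fix the signal-to-noise ratio $\rho$, let $k\to\infty$, and put $T=2\sqrt{k/\pi}\,\ln(1+1/\rho)$. The empirical Fréchet mean reaches any fixed accuracy with $O(k)$ observations. The Recursive Fréchet Mean Estimator (RFME) of Wang and Soto needs $2^{(1+o(1))T}$, and the best tree with equally weighted observations needs $e^{(1+o(1))T/\pi}$. Even with freely chosen weights, an accurate tree with $n$ leaves and depth $D$ must satisfy $D\log_2 n\ge(1-o(1))T^2$, a bound that RFME attains. We find the exact asymptotic tradeoff between $D$ and $\log n$ for $D=O(T)$, and show that polynomial sample size forces depth $\Omega(k)$.

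## 1 INTRODUCTION

A Euclidean mean can be assembled from partial means in any order, so parallel computation costs no accuracy. On a manifold, the natural way to combine two partial means is to take a point on the geodesic between them. The result then depends on the order of the merges, and it need not share the statistical properties of the Fréchet mean.

Sturm [2003] analyzed sequential merging in nonpositive curvature, and Salehian et al. [2015] studied it on the sphere as the incremental Fréchet mean estimator (iFME). Wang and Soto [2026] proposed RFME, which merges along a balanced tree. They analyze it for data in a small geodesic ball, find it as accurate as the empirical Fréchet mean (eFM) on planar shapes, and leave finite-sample bounds for future work.

Sharp general guarantees in positive curvature also restrict the support. Brunel and Serres [2025] and Boukhateb et al. [2026] prove dimension-free $1/n$ rates for empirical and sequential means on suitable balls. Brunel and Serres also treat a two-stage parallel estimator for symmetric distributions, and identify bias as the obstacle when symmetry fails. On larger domains, uniform rates can fail for the Fréchet mean itself [Boukhateb et al., 2026, Schötz, 2026]. These results do not say whether merging remains competitive in a full-support model whose mean is easy to estimate.

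We answer this question for the standard noise model of shape analysis [Mardia and Dryden, 1989]. Table 1 summarizes the results. Every intermediate estimate is distributed symmetrically about the true shape, so bias plays no role. The difficulty is that each merge rotates one noisy configuration onto another, and this rotation is determined mostly by the noise.

*Table 1: Requirements for risk at most $1/2$, for fixed $\rho$ as $k\to\infty$.*

| Estimator | Requirement |
|---|---|
| eFM | $n=O(k)$ suffices |
| Best unit-weight tree | $\ln n=(1/\pi+o(1))T$ |
| RFME | $\ln n=(\ln2+o(1))T$ |
| iFME | $\ln n=\Omega(\sqrt k\ln k)$ |
| Any tree, any weights | $D\log_2n\ge(1-o(1))T^2$ |
| Any tree, any weights, $n\le k^{O(1)}$ | $D=\Omega(k)$ |

Our main theorems also let $\rho$ grow with $k$. For $\rho$ bounded away from zero, they show that unit-weight trees can succeed with polynomially many observations exactly when $\rho=\Omega(\sqrt k/\ln k)$.

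Several related ideas are known. Random midpoint dynamics appear in kinetic models of alignment [Bertin et al., 2006, Degond et al., 2014]. The slowness of the step size $1/n$ on a flat objective, which explains the iFME row, is classical [Nemirovski et al., 2009]. Methods based on pairwise distances also need a stronger signal than spectral methods in Gaussian clustering [Vempala and Wang, 2004]. Pumir et al. [2021] give information-theoretic limits for noisy Procrustes problems, and Price and Xun [2024] give memory lower bounds for mergeable summaries in principal component analysis. To our knowledge, the thresholds and the tradeoff for geodesic trees are new.

Section 2 describes the model and the estimators. Section 3 proves the lower bounds, Section 4 constructs trees that attain them, and Section 5 discusses their scope.

## 2 BACKGROUND

### 2.1 PLANAR SHAPES AND LANDMARK NOISE

A centered configuration of $k+1$ planar landmarks is a vector in $\mathbb C^k$. Removing scale and rotation gives the shape space $\mathbb{CP}^{k-1}$ [Kendall, 1984]. We represent shapes by unit vectors and assume $k\ge6$. If $\langle x,x'\rangle=re^{i\phi}$ with $r>0$, then $\theta=d(x,x')=\arccos r$, and the geodesic is

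$$\alpha_t(x,x')=ax+be^{i\phi}x',\qquad a=\frac{\sin((1-t)\theta)}{\sin\theta},\quad b=\frac{\sin(t\theta)}{\sin\theta}.\tag{1}$$

An observation is the shape of

$$\sqrt\rho\,\mu+g,\tag{2}$$

where $\mu$ is a unit vector and $g$ has independent standard complex Gaussian entries, $\mathbb E|g_i|^2=1$. The *overlap* of a shape $x$ is $s(x)=\cos^2d(x,\mu)$. The risk of an estimator is

$$R(\hat\mu)=\mathbb E\sin^2d(\hat\mu,\mu)=1-\mathbb E\,s(\hat\mu).$$

A uniformly random guess has risk $1-1/k$.

### 2.2 EMPIRICAL FRÉCHET MEAN

Consistency of mean shapes in this model is classical [Kent and Mardia, 1997, Le, 1998]. We use the following quantitative version as a benchmark.

**Proposition 2.1** (Benchmark)**.** *For $\rho>0$, the unique Fréchet mean under (2) is $\mu$. An empirical Fréchet mean of $n$ independent observations has risk at most*

$$\frac{4\pi\sqrt{(\rho+3)(k+\rho+2)}}{\rho\sqrt n}.$$

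*The leading eigenvector of $\sum_ix_ix_i^*$, which is the full Procrustes mean, has risk at most $(k+\rho+2)/(\rho\sqrt n)$.*

*Proof.* See Appendix B.1. □

### 2.3 MERGE TREES

A *merge tree* is a binary tree with a different observation at each leaf. An internal node $z$ with children $x,x'$ has a step $t\in[0,1]$ and takes the value $\alpha_t(x,x')$. The estimator is the value at the root, and the depth is the number of parallel rounds.

Write $n_z$ for the number of leaves below $z$. The tree has *unit weights* if $t=n_{x'}/n_z$ at every internal node. The iFME is the unit-weight tree in which every $x'$ is a leaf. For $n=2^D$, RFME is the *perfect tree* of depth $D$, with all steps equal to $1/2$. For other $n$, it first merges adjacent pairs in an initial segment of the data, so that the number of nodes becomes a power of two, and then pairs adjacent nodes layer by layer with unit weights.

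## 3 LOWER BOUNDS FOR MERGE TREES

The following assumption holds throughout Sections 3 and 4.

**Assumption 3.1.** The observations are independent draws from (2), with $\rho\ge\rho_0$ for a fixed $\rho_0>0$. The tree and its steps may depend on $k$ and $\rho$, but not on the data.

### 3.1 A SINGLE MERGE

Set

$$V=1+\rho,\quad\beta=\frac1V,\quad\delta=\frac V{\sqrt k},\quad h=\frac{\sqrt\pi}2\delta,\quad T=\frac{2\sqrt k}{\sqrt\pi}\ln\Big(1+\frac1\rho\Big).$$

For a random shape, let $S=ks/V$, $m=\mathbb ES$ and $q=\mathbb ES^2$. Call the shape *isotropic* if $s<1$ almost surely and its law is invariant under unitary maps fixing $\mu$.

An observation is isotropic, with $s=Y/(Y+Z)$ for independent $Y=|\sqrt\rho+g_1|^2$ and $Z\sim\mathrm{Gamma}(k-1)$. We have $\mathbb EY=V$, $\mathbb EY^2\le2V^2$ and $Y/Z-Y^2/Z^2\le s\le Y/Z$. Hence

$$\frac V{k-2}\Big(1-\frac{2V}{k-3}\Big)\le\mathbb Es\le\frac V{k-2},\qquad\mathbb Es^2\le\frac{2V^2}{(k-2)(k-3)}.\tag{3}$$

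In particular, a leaf has $m=1+O(\delta^2)$, $m\le3/2$ and $q\le6$.

For a step $t$, define $p=\sin^2(\pi t/2)$, $\lambda=\sin(\pi t)=2\sqrt{p(1-p)}$, and

$$F_t(m,m')=(1-p)m+pm'+h\lambda\big[mm'-\beta((1-t)m+tm')\big].$$

**Lemma 3.2** (One merge)**.** *Let $x,x'$ be independent isotropic shapes with moments $(m,q)$ and $(m',q')$. Then $z=\alpha_t(x,x')$ is almost surely well defined, is isotropic, and satisfies $s(z)\le s(x)+s(x')$. For an absolute constant $C$,*

$$|m_z-F_t(m,m')|\le C\lambda\delta^2(1+q)(1+q'),\tag{4}$$

$$m_z\le(1-p)m+pm'+C\lambda\delta(1+m)(1+m'),\tag{5}$$

$$q_z\le(1-p)^2q+p^2q'+6p(1-p)mm'+C\lambda\delta(1+m+m')(1+q+q').\tag{6}$$

*Proof.* See Appendix A. □

Every error term carries the factor $\lambda$. This is what lets us treat very deep trees with very small steps.

If $h\le1/\pi$, then $F_t$ is nondecreasing in both arguments on $[0,\infty)^2$. Indeed, $\partial_{m'}F_t\ge p-h\lambda t\ge t^2(1-\pi h)$, and the other derivative is symmetric.

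Since $F_t(m,m)=m+h\lambda m(m-\beta)$, we compare with the solution of $\psi'=\psi(\psi-\beta)$, $\psi(0)=1$:

$$\psi(u)=\frac\beta{1-e^{-\beta(u_*-u)}},\qquad u_*=V\ln(1+1/\rho)=hT.$$

It blows up at $u_*\in[1,1+1/\rho_0]$, and

$$\frac1{u_*-u}\le\psi(u)\le1+\frac1{u_*-u}.\tag{7}$$

On $[-u_*,(1-\varepsilon/2)u_*]$, the functions $\psi,\psi',\psi''$ are bounded, and $\psi'=\psi^2e^{-\beta(u_*-u)}$ is bounded away from zero. These bounds depend only on $\varepsilon$ and $\rho_0$. Note also that $T\asymp1/\delta$.

### 3.2 THEORETICAL LIMITS

The next lemma says that a merge advances the differential equation by at most about $h\lambda$, however unequal its inputs are.

**Lemma 3.3** (Comparison)**.** *For $\varepsilon\in(0,1)$ there are $\gamma,\delta_0,K>0$, depending only on $\varepsilon,\rho_0$, with the following property. Let $\delta\le\delta_0$, and let $\ell$ be a function from the nodes to $[0,(1-\varepsilon)T]$. Suppose that each internal node $z$ has numbers $\Delta,\Delta'\in[0,\gamma T]$ such that*

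$$\ell(x)\le\ell(z)-\Delta,\qquad\ell(x')\le\ell(z)-\Delta',\qquad(1-p)\Delta+p\Delta'\ge\lambda.\tag{8}$$

*Then $q\le K^2$ at every node.*

*Proof.* Constants here depend only on $\varepsilon,\rho_0$. For $0\le u\le(1-\varepsilon)u_*$, put

$$M(u)=\psi\big(\varepsilon/4+(1+\varepsilon/4)u\big),\qquad Q(u)=3K_0^2e^{\Gamma u},$$

where $K_0=1+2/\varepsilon$ and $\Gamma$ is chosen below. The argument of $\psi$ is at most $(1-\varepsilon/2)u_*$, so $M\le K_0$ by (7).

We prove by induction that $m_z\le M(h\ell(z))$ and $q_z\le Q(h\ell(z))$. For small $\delta$ this holds at leaves, by (3). Consider an internal node and write $u=h\ell(z)$.

*Second moment.* Let $Q_1=Q(u-h\Delta)$ and $Q_2=Q(u-h\Delta')$. Both are at least $3K_0^2$, so $6mm'\le Q_1+Q_2$. By (6),

$$q_z\le(1-p)Q_1+pQ_2+C_1h\lambda Q(u),$$

where $C_1$ depends only on $K_0$. Take $\Gamma=2C_1$ and require $\Gamma\gamma u_*\le1$. Then $Q_1\le(1-\Gamma h\Delta/2)Q(u)$, and likewise for $Q_2$. Now (8) gives $q_z\le Q(u)$.

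*First moment.* Put $\Phi=M(u)(M(u)-\beta)$. Then $\Phi$ is bounded away from zero and $M'(u)=(1+\varepsilon/4)\Phi$. Since $h\Delta\le\gamma u_*$, Taylor's theorem gives, for small $\gamma$,

$$M(u)-C\gamma\le M(u-h\Delta)\le M(u)-(1+\varepsilon/8)h\Delta\Phi,$$

and likewise for $\Delta'$. Monotonicity of $F_t$, together with (4) and (8), yields

$$m_z\le M(u)-(1+\varepsilon/8)h\lambda\Phi+h\lambda(\Phi+C\gamma)+C\lambda\delta^2.$$

This is at most $M(u)$ when $\gamma$ and $\delta_0$ are small. The lemma follows because $Q$ is bounded. □

To state the tradeoff, let $H$ be the binary entropy in bits, and define $B:[0,1]\to[0,1]$ by

$$B(H(p))=2\sqrt{p(1-p)}.$$

This function is increasing and concave, as is known from the study of entanglement [Wootters, 1998], and $B(\omega)\le\sqrt\omega$. To check these facts, write $1-2p=\tanh w$ with $w\ge0$, so that $\lambda=1/\cosh w$. Then $dH/d\lambda=w/(\ln2\cdot\sinh w)$ increases with $\lambda$, while $dH/d(\lambda^2)=w\coth w/(2\ln2)$ decreases. Thus $H$ is convex in $\lambda$ and concave in $\lambda^2$.

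**Theorem 3.4** (Lower bound)**.** *For $\varepsilon\in(0,1)$ there are $c,K>0$, depending only on $\varepsilon,\rho_0$, with the following property. Suppose a merge tree with $n\ge2$ leaves and depth at most $D$ satisfies one of these conditions:*

*(a) it has unit weights and $\ln n\le(1-\varepsilon)T/\pi$;*

*(b) $D\le cT^2$ and $D\,B\big((\log_2n)/D\big)\le(1-\varepsilon)T$.*

*Then $q\le K^2$ at every node. Consequently,*

$$R(\hat\mu)\ge1-K(1+\rho)/k.\tag{9}$$

Below these thresholds, the expected overlap of the estimator is at most a constant times that of a single observation.

*Proof.* Take $\gamma,\delta_0$ from Lemma 3.3 with $\varepsilon/2$ in place of $\varepsilon$, and set $c=\varepsilon\gamma/4$. Decrease $\delta_0$ so that $\delta\le\delta_0$ implies $\gamma T\ge4$.

If $\delta>\delta_0$, then $T$ is bounded, and either condition bounds $n$. Subadditivity of the overlap gives $q\le6n^2$, which suffices. Assume now that $\delta\le\delta_0$.

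(a) Take $\ell(z)=\pi\ln n_z$ and $\Delta=\Delta'=\pi\min(t,1-t)$. Then (8) holds because $-\ln\max(t,1-t)\ge\min(t,1-t)\ge\lambda/\pi$.

(b) Let $\kappa_1+\kappa_2\omega$ be the tangent line to $B$ at $\omega=(\log_2n)/D\in(0,1]$. Concavity gives $0\le\kappa_1\le1$ and $\lambda\le\kappa_1+\kappa_2H(p)$ for every $p$. Put $\kappa=\kappa_1+2/(\gamma T)$ and

$$\ell(z)=\kappa\,\mathrm{height}(z)+\kappa_2\log_2n_z,\qquad\Delta=\kappa+\min\Big\{\kappa_2\log_2\frac{n_z}{n_x},\frac1\kappa\Big\}.$$

Define $\Delta'$ in the same way using $x'$. Then $\Delta,\Delta'\le\kappa+1/\kappa\le\gamma T$, and

$$\ell(\mathrm{root})\le(1-\varepsilon)T+\frac{2D}{\gamma T}\le(1-\varepsilon/2)T.$$

It remains to check the last inequality in (8). If neither minimum equals $1/\kappa$, Gibbs' inequality gives

$$(1-p)\Delta+p\Delta'\ge\kappa+\kappa_2H(p)\ge\lambda.$$

If the minimum in $\Delta'$ equals $1/\kappa$, the left side is at least $\kappa+p/\kappa\ge2\sqrt p\ge\lambda$. The remaining case is symmetric.

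Lemma 3.3 therefore applies under either condition, and (9) follows from $m\le\sqrt q$. □

**Corollary 3.5** (Arbitrary weights)**.**

*(i) Bound (9) holds, with $K$ depending only on $\varepsilon,\rho_0$, whenever $D\log_2n\le(1-\varepsilon)T^2$. In particular, it holds for every tree of depth at most $(1-\varepsilon)T$.*

*(ii) For fixed $\rho$ and $A$, there is $c'>0$ such that every tree with $n\le k^A$ and depth at most $c'k$ has risk $1-O(1/k)$.*

*Proof.* (i) If $D\le cT^2$, use $B(\omega)\le\sqrt\omega$ and Theorem 3.4(b) with $\varepsilon/2$. Otherwise $n\le2^{1/c}$, and $q\le6n^2$ suffices. The second claim follows from $\log_2n\le D$.

(ii) Take $D=c'k$ with $c'$ small enough that $D\le cT^2$. Write $(\log_2n)/D=H(p)$ with $p\le1/2$. For large $k$ we have $p\le H(p)\le k^{-1/2}$, so $H(p)\ge(p/2)\log_2k$. Hence $p\le2A/(c'k)$ and

$$D\,B(H(p))\le2D\sqrt p\le\sqrt{8Ac'k}\le T/2$$

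for small $c'$. Apply Theorem 3.4(b). □

For fixed $\rho$, the sequential estimator loses a further factor of $\ln k$ in the exponent.

**Proposition 3.6** (iFME)**.** *The iFME has risk at least $1-C(V/k)\,n^{CV/\sqrt k}$, for an absolute constant $C$.*

*Proof.* At step $j$ we have $t=1/j$ and $m'\le3/2$. By (5),

$$1+m_j\le(1+m_{j-1})(1+C/j^2+C\delta/j).$$

Multiply these inequalities over $2\le j\le n$. □

## 4 MATCHING CONSTRUCTIONS

Each construction has two stages. A base tree makes the overlap a large multiple of its initial value. A perfect tree then merges independent copies of the base tree, as described by the next lemma.

**Lemma 4.1** (Amplification)**.** *Consider an isotropic law, and put $\bar s=\mathbb Es$. The midpoint $z$ of two independent draws satisfies*

$$\mathbb E\,s(z)^2\le\tfrac34\mathbb Es^2+\tfrac{11}2\bar s^2.\tag{10}$$

*Moreover, there is an absolute constant $C_0$ with the following property for all large $k$. If $\bar s\ge C_0/k$ and $\mathbb Es^2\le23\bar s^2$, then a perfect tree of independent draws has risk at most $\eta\in(0,1)$ whenever its depth is at least*

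$$C_0\Big(\frac1{\sqrt k\,\bar s}+\ln\frac k\eta\Big).$$

*Proof.* See Appendix B.2. □

**Theorem 4.2** (Attainment)**.** *Fix $\varepsilon,\eta\in(0,1)$ and $\omega\in(0,1]$. There are $C,k_0$, depending only on these numbers and $\rho_0$, such that for $k\ge k_0$ each of the following has risk at most $\eta$:*

*(i) RFME, for every $n$ with $\log_2n\ge(1+\varepsilon)T+C\ln k$;*

*(ii) some unit-weight tree with $\ln n\le(1+\varepsilon)T/\pi+C\ln k$;*

*(iii) some merge tree with*

$$D\le\frac{(1+\varepsilon)T}{B(\omega)}+C\ln k,\qquad\log_2n\le\frac{(1+\varepsilon)\omega T}{B(\omega)}+C\ln k.$$

The logarithmic terms are $o(T)$ when $\rho=o(\sqrt k/\ln k)$. In that range, the three parts match Corollary 3.5(i), Theorem 3.4(a) and Theorem 3.4(b), including their leading constants.

*Proof.* It is enough to treat small $\varepsilon$ and to obtain the bounds with an absolute multiple of $\varepsilon$. Let $\delta_1>0$ be small in terms of $\varepsilon,\omega,\rho_0$. We first prove (i) for powers of two.

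*Step 1: strong signal.* Suppose $\delta>\delta_1$. If $V\le(k-3)/4$, then (3) gives $\bar s\ge V/(2k)$ and $\mathbb Es^2\le23\bar s^2$ at a leaf. For larger $V$, stochastic monotonicity of $Y$ in $\rho$ gives $\bar s\ge1/10$, so $\mathbb Es^2\le\bar s\le10\bar s^2$. In both cases Lemma 4.1 shows that every perfect tree of depth at least $C\ln k$ has risk at most $\eta$. This covers all three parts.

From now on $\delta\le\delta_1$, so $T$ is large.

*Step 2: base trees.* For each part we construct a tree that satisfies a condition of Theorem 3.4, so that $q$ is bounded at all its nodes. We also give a function $\ell$ that vanishes at leaves, increases toward the root, and satisfies

$$(1-3\varepsilon)T\le\ell(\mathrm{root})\le(1-\varepsilon)T.$$

At nodes with $\ell(z)\ge\varepsilon T$, the differences $\Delta=\ell(z)-\ell(x)$ and $\Delta'=\ell(z)-\ell(x')$ will satisfy

$$\lambda\ge c,\qquad\Delta,\Delta'\le C,\qquad(1-p)\Delta+p\Delta'\le(1+\varepsilon)\lambda,\tag{11}$$

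with $c,C>0$ depending only on $\varepsilon,\omega$.

For (i), take the perfect tree of depth $\lfloor(1-\varepsilon)T\rfloor$, and let $\ell$ be the height. Then $\Delta=\Delta'=\lambda=1$.

For (ii), observe that

$$\frac{\pi\big[(1-p)\ln\frac1{1-t}+p\ln\frac1t\big]}{\sin\pi t}\longrightarrow1\qquad(t\to0).$$

Choose $\tau<1/4$ so that this ratio is at most $1+\varepsilon$ on $[\tau,2\tau]$. Take $n=\lfloor e^{(1-\varepsilon)T/\pi}\rfloor$, and split each node with $n_{x'}=\lceil\tau n_z\rceil$, using unit weights. Put $\ell(z)=(1-\varepsilon)\pi\ln n_z$. Nodes with $\ell\ge\varepsilon T$ have $t\in[\tau,2\tau]$, which gives (11).

For (iii), define trees $P(i,j)$ by Pascal's recursion. If $ij=0$, the tree is a leaf. Otherwise it merges $x=P(i-1,j)$ and $x'=P(i,j-1)$, built on disjoint data, using the step for which $p=j/(i+j)$. It has $\binom{i+j}j$ leaves and depth at most $i+j$. Put $\ell=2\sqrt{ij}$.

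Write $\omega=H(p_*)$ with $p_*\le1/2$, and let $D_0=(1-\varepsilon)T/B(\omega)$. At the root take $i=\lfloor(1-p_*)D_0\rfloor$ and $j=\lfloor p_*D_0\rfloor$. Since $\binom{i+j}j(1-p_*)^ip_*^j\le1$, we have $\log_2n\le\omega D_0$, so Theorem 3.4(b) applies. At nodes with $\ell\ge\varepsilon T$, both indices are of order $T$. There,

$$\Delta=\sqrt{j/i}\,(1+O(1/T)),\qquad\Delta'=\sqrt{i/j}\,(1+O(1/T)),\qquad\lambda=\frac{2\sqrt{ij}}{i+j},$$

which gives (11).

*Step 3: growth in the base tree.* Let $m_*=\psi(-\varepsilon u_*)$, which is below $1$ by a fixed amount. Every node has $m\ge m_*$. This holds at leaves by (3), and it propagates because (4) and monotonicity give

$$m_z\ge m_*+h\lambda\psi'(-\varepsilon u_*)-C\lambda\delta^2\ge m_*.$$

We claim that, more strongly,

$$m_z\ge\psi(u_z),\qquad u_z=(1-\varepsilon)h\ell(z)-2\varepsilon u_*.$$

If $\ell(z)<\varepsilon T$, this follows from $m_z\ge m_*$. Otherwise induction, (4), Taylor's theorem and (11) give

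$$\begin{aligned}m_z&\ge\psi(u_z)+h\psi'(u_z)\big[\lambda-(1-\varepsilon)((1-p)\Delta+p\Delta')\big]-C\delta^2\\&\ge\psi(u_z)+\varepsilon^2h\lambda\psi'(u_z)-C\delta^2\ \ge\ \psi(u_z).\end{aligned}$$

At the root $u_z\ge(1-6\varepsilon)u_*$. By (7), $m\ge1/(6\varepsilon u_*)$, which exceeds $\max(2,C_0)$ for small $\varepsilon$.

*Step 4: amplification.* Merge independent copies of the base tree through $J$ perfect layers, where $J$ is a constant. Throughout these layers $q\le4^JK^2$, so (4) shows that $m$ does not decrease when $\delta_1$ is small. By (10), each layer replaces the ratio $q/m^2$ by at most $\frac34(q/m^2)+\frac{11}2$. This map has fixed point $22$, so a choice of $J$ depending only on $K$ brings the ratio below $23$.

Lemma 4.1 now applies, with

$$\frac1{\sqrt k\,\bar s}=\frac1{\delta m}\le6\varepsilon T.$$

Any number of added layers beyond $6C_0\varepsilon T+C\ln k$ therefore gives risk at most $\eta$. Each layer adds one to both $D$ and $\log_2n$ and preserves unit weights. This proves (ii), (iii), and (i) for powers of two.

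*Step 5: other sample sizes.* Every internal node $z$ of RFME has a child $y$ that is the root of a perfect tree and has weight at least $1/3$. If $y'$ is the other child, then

$$d(z,\mu)\le\tfrac23d(y,y')+d(y,\mu)\le\tfrac23d(y',\mu)+\tfrac53d(y,\mu).$$

Iterating over the top $L$ layers gives $\mathbb E\,d(\hat\mu,\mu)\le(\pi/2)(2/3)^L+5e_L$. Here $e_L$ is the largest expected error of a perfect subtree rooted in those layers, each of which has at least $n/2^{L+1}$ leaves. Choose $L$ in terms of $\eta$, and apply the result for powers of two with a smaller target risk. The inequalities $R\le\mathbb E\,d\le(\pi/2)\sqrt R$ complete the proof. □

## 5 DISCUSSION

At low signal, RFME is asymptotically optimal among merge trees in depth, and in the product of depth and log sample size. It also needs far fewer observations than iFME. Changing the tree while keeping unit weights can divide its log sample size by $\pi\ln2\approx2.18$, and by no more. Whatever the weights, a tree of polynomial size needs $\Omega(k)$ rounds, although eFM needs only $O(k)$ observations in total.

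The noise model has full support, so it lies outside the small-ball assumption of Wang and Soto [2026]. Our results show that guarantees comparable to those of eFM cannot be extended to it. They do not conflict with experiments on clean contours, because the effect requires many landmarks and heavy noise. For $\rho=1$, the value of $T$ is about $8$ at $k=100$ and about $78$ at $k=10^4$.

The lower bounds do not cover data-dependent trees or steps, reuse of observations, or nodes that pass on more than one shape. The last restriction is necessary, since the matrix in Proposition 2.1 can be summed along any tree. We have not determined the exact tradeoff when $D/T\to\infty$, nor the thresholds for three-dimensional shapes.

# Supplementary Material

All constants in the appendices are absolute.

## A GEOMETRY OF ONE MERGE

### A.1 THE ALIGNING ROTATION

Independent isotropic shapes have representatives

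$$x=\sqrt s\,\mu+\sqrt{1-s}\,U,\qquad x'=\sqrt{s'}\,\mu+\sqrt{1-s'}\,U',$$

where $U,U'$ are uniform unit vectors in $\mu^\perp$ and $s,s',U,U'$ are independent. Thus

$$re^{i\phi}=\sqrt{ss'}+\sigma W,\qquad\sigma=\sqrt{(1-s)(1-s')},\tag{12}$$

where $W=\langle U,U'\rangle$ has density $f(w)=\frac{k-2}\pi(1-|w|^2)_+^{k-3}$ on $\mathbb C$. Beta integrals give

$$\mathbb E|W|^2=\frac1{k-1},\qquad\mathbb E|W|=\frac{\sqrt\pi\,\Gamma(k-1)}{2\,\Gamma(k-1/2)}=h\beta+O(1/k).$$

Write $\mathbb E_W$ for expectation given $s,s'$. We repeatedly use $s\le\delta^2S$, $1/k\le\delta^2$ and $1-\sigma\le s+s'$. By (12), $|r-|W||\le\frac32(s+s')$ and $\mathbb E_W(r\cos\phi)=\sqrt{ss'}$. Consequently,

$$|\mathbb E_Wr-h\beta|+|\mathbb E_W(r\cos\phi)|+\mathbb E_Wr^2\le C\delta^2(1+S+S').\tag{13}$$

Since $r\le\sqrt{ss'}+|W|$, we also have

$$\mathbb E_Wr\le C\delta\big(1+\min(\sqrt S,\sqrt{S'})\big).\tag{14}$$

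Next, $\mathbb E_W\cos\phi=G(\sqrt{ss'}/\sigma)$, where

$$G(y)=\mathbb E\cos\arg(y+W)=\int\cos(\arg w)f(w-y)\,dw.$$

The first expression shows that $G$ is nondecreasing and $G(0)=0$. Differentiating the second gives

$$G'(0)=(k-2)\int_0^1(1-y^2)^{k-3}dy=\frac{\sqrt{\pi k}}2+O(1),\qquad|G''|\le\int|\partial_1^2f|\le6k.$$

Together with monotonicity, these imply

$$G(y)\ge c\min(\sqrt k\,y,1)\qquad(y\ge0).\tag{15}$$

We also obtain

$$\Big|\mathbb E_W\cos\phi-\tfrac12\sqrt{\pi kss'}\Big|\le C(kss'+s+s').$$

If $s,s'\le1/2$, this follows from Taylor's theorem and $0\le1/\sigma-1\le2(s+s')$. Otherwise the left side is at most $2+kss'$, and the bound is immediate. In rescaled form,

$$\big|\mathbb E_W\cos\phi-h\sqrt{SS'}\big|\le C\delta^2(SS'+S+S').\tag{16}$$

Since $\cos\phi\le1$ and $\min(1,y)\le\sqrt y$, it follows that

$$0\le\mathbb E_W\cos\phi\le C\delta\big(\sqrt{SS'}+\sqrt S+\sqrt{S'}\big).\tag{17}$$

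### A.2 PROOF OF LEMMA 3.2

Since $\sigma>0$ and $W$ has a density, $r>0$ almost surely, so the geodesic is unique. It is equivariant under unitary maps. The vectors $U,U'$ are almost surely linearly independent, so $s(z)<1$. Hence $z$ is isotropic. By (1),

$$S_z=a^2S+b^2S'+2ab\sqrt{SS'}\cos\phi.$$

We have $a^2+b^2+2abr=1$, so Cauchy–Schwarz gives $S_z\le S+S'$.

The coefficients $a,b$ are even analytic functions of $\theta$. They are therefore smooth in $(t,r)\in[0,1]^2$. At $t=0$ and $t=1$ they do not depend on $r$. Hence the first two $r$-derivatives of $a^2$, $b^2$ and $ab$ are $O(\min(t,1-t))=O(\lambda)$. At $r=0$,

$$a^2=1-p,\quad b^2=p,\quad2ab=\lambda,\quad\partial_ra^2=-(1-t)\lambda,\quad\partial_rb^2=-t\lambda.$$

Put $\Lambda=(1-p)S+pS'+\lambda\sqrt{SS'}\cos\phi$, which lies in $[0,S+S']$. For a number $c_t=O(\lambda)$ depending only on $t$,

$$S_z=\Lambda-\lambda r\big((1-t)S+tS'\big)+c_t\sqrt{SS'}\,r\cos\phi+O\big(\lambda r^2(S+S')\big).$$

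Take expectations using (13) and (16). The main terms give $F_t(m,m')$. The errors are bounded by $C\lambda\delta^2$ times monomials $S^iS'^j$ with $0\le i,j\le2$. Each monomial has expectation at most $(1+q)(1+q')$, which proves (4).

The same derivative bounds give $|S_z-\Lambda|\le C\lambda r(S+S')$. By (14) and (17), $\mathbb E_WS_z$ exceeds $(1-p)S+pS'$ by at most $C\lambda\delta$ times monomials with both exponents at most $1$. This proves (5).

Finally, $S_z^2\le\Lambda^2+C\lambda r(S+S')^2$. Since $\lambda^2=4p(1-p)$,

$$\Lambda^2\le(1-p)^2S^2+p^2S'^2+6p(1-p)SS'+2\lambda\big((1-p)S+pS'\big)\sqrt{SS'}\cos\phi.$$

Apply (17) to the last term and (14) to $r(S+S')^2\le2r(S^2+S'^2)$. The resulting errors are $C\lambda\delta$ times monomials with one exponent at most $1$ and the other at most $2$. This proves (6). □

## B ADDITIONAL PROOFS

### B.1 PROOF OF PROPOSITION 2.1

Let $v$ be a unit vector with overlap $w=s(v)$. For an observation $x$, we have $|\langle v,x\rangle|^2=Y/(Y+Z)$ with independent Poisson mixtures

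$$Y\sim\mathrm{Gamma}\big(1+\mathrm{Poi}(\rho w)\big),\qquad Z\sim\mathrm{Gamma}\big(k-1+\mathrm{Poi}(\rho(1-w))\big).$$

Let $\xi$ be an independent standard exponential variable. Differentiating the Poisson weights shows that, for bounded $\Psi$,

$$\frac d{dw}\mathbb E\Psi(Y,Z)=\rho\,\mathbb E\big[\Psi(Y+\xi,Z)-\Psi(Y,Z+\xi)\big].$$

The derivative of $\arccos^2$ on $[0,1]$ lies in $[-\pi,-2]$. Hence the Fréchet function $\mathcal F(v)=\mathbb E\,d^2(v,x)$ satisfies

$$-\frac{d\mathcal F}{dw}\ge2\rho\,\mathbb E\frac{\sqrt{Y+\xi}-\sqrt Y}{\sqrt{Y+Z+\xi}}\ge\rho\,\mathbb E\frac\xi{\sqrt{(Y+\xi)(Y+Z+\xi)}}\ge\frac\rho{\sqrt{(\rho+3)(k+\rho+2)}}=:g_0.$$

In the last step, the factor $\xi$ turns the exponential law into $\mathrm{Gamma}(2)$, and Jensen's inequality applies to $(y_1y_2)^{-1/2}$. Therefore $\mathcal F(v)-\mathcal F(\mu)\ge g_0\sin^2d(v,\mu)$, and $\mu$ is the unique minimizer.

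We use the contraction inequality of Maurer [2016]. For a bounded set $\mathcal A\subset\mathbb C^n$, an $L$-Lipschitz function $\varphi:\mathbb C\to\mathbb R$ and independent random signs $\epsilon_i,\epsilon_i'$, it states that

$$\mathbb E\sup_{\zeta\in\mathcal A}\sum_i\epsilon_i\varphi(\zeta_i)\le\sqrt2L\,\mathbb E\sup_{\zeta\in\mathcal A}\sum_i\big(\epsilon_i\operatorname{Re}\zeta_i+\epsilon_i'\operatorname{Im}\zeta_i\big).$$

Take $\zeta_i=\langle v,x_i\rangle$, $\varphi(\zeta)=\arccos^2\min(|\zeta|,1)$ and $L=\pi$. The expected supremum on the right is at most $\sqrt{2n}$. If $\mathcal F_n$ is the empirical Fréchet function, symmetrization gives

$$g_0R(\hat\mu)\le\mathbb E\sup_v(\mathcal F-\mathcal F_n)(v)\le\frac2n\sqrt2\,\pi\sqrt{2n}=\frac{4\pi}{\sqrt n}.$$

For the Procrustes mean, use the loss $1-|\langle v,x\rangle|^2$. The same differentiation gives the growth constant $\rho\,\mathbb E[\xi/(Y+Z+\xi)]\ge\rho/(k+\rho+2)$. The uniform deviation is at most the Frobenius norm of $n^{-1}\sum_ix_ix_i^*-\mathbb Exx^*$, whose expectation is at most $n^{-1/2}$. □

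### B.2 PROOF OF LEMMA 4.1

For a midpoint, (1) gives

$$s(z)=\frac{s+s'+2\sqrt{ss'}\cos\phi}{2(1+r)}\le\frac{(\sqrt s+\sqrt{s'})^2}2.\tag{18}$$

Squaring and applying Cauchy–Schwarz,

$$\mathbb E\,s(z)^2\le\tfrac12\mathbb Es^2+2\bar s\sqrt{\mathbb Es^2}+\tfrac32\bar s^2\le\tfrac34\mathbb Es^2+\tfrac{11}2\bar s^2.$$

This proves (10). It also shows that the condition $\mathbb Es^2\le23\bar s^2$ persists as long as $\bar s$ does not decrease.

*Reaching constant overlap.* By (18),

$$s(z)\ge\tfrac12(s+s')+\sqrt{ss'}\cos\phi-r(s+s').$$

The Paley–Zygmund inequality gives $\mathbb P(s\ge\bar s/2)\ge1/92$. By (15), the second term therefore has expectation at least $c\bar s\min(\sqrt k\,\bar s,1)$. Also,

$$\mathbb E\,r(s+s')\le2\bar s\,\mathbb E|W|+2\,\mathbb Es^{3/2}\,\mathbb Es^{1/2}\le C(\bar s/\sqrt k+\bar s^2).$$

Thus there are $C_0$ and $c_0\in(0,1)$ such that, for large $k$,

$$\mathbb E\,s(z)\ge\bar s+c_0\bar s\min(\sqrt k\,\bar s,1)\qquad\text{when }C_0/k\le\bar s\le c_0.$$

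While $\bar s\le k^{-1/2}$, each layer decreases $1/\bar s$ by at least $c_0\sqrt k/2$. After that, $\bar s$ grows geometrically until it exceeds $c_0$. This takes at most $C(1/(\sqrt k\,\bar s)+\ln k)$ layers in all, where $\bar s$ denotes the initial value.

*Convergence.* Put $y=\sqrt s$, $y'=\sqrt{s'}$ and

$$\Xi=\frac{y+y'}{\sqrt{2(1+yy')}}\le1.$$

By (12), both $yy'$ and $yy'\cos\phi$ are within $\sigma|W|$ of $r$. Hence (18) gives $s(z)\ge\Xi^2-3\sigma|W|$.

If $y+y'\ge1/2$, then $\Xi\ge1/4$, so $\sqrt{s(z)}\ge\Xi-12\sigma|W|$. Otherwise $\sigma\ge3/4$, so $\sqrt{s(z)}\ge\Xi-\sqrt{3\sigma|W|}\ge\Xi-2\sigma\sqrt{|W|}$. In both cases,

$$\sqrt{s(z)}\ge\Xi-12\sigma\sqrt{|W|},\qquad\Xi\ge\frac{y+y'}2\Big(1+\frac{1-yy'}4\Big).$$

Let $\bar y=\mathbb Ey$. We have $\mathbb Ey^2\le\bar y$ and $\mathbb E\sigma\le1-\mathbb Ey^2\le2(1-\bar y)$. Therefore

$$1-\mathbb E\sqrt{s(z)}\le(1-\bar y)\Big(1-\frac{\bar y}4+24(k-1)^{-1/4}\Big).$$

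The first stage ends with $\bar y\ge\bar s\ge c_0$. For large $k$, every further layer multiplies $1-\bar y$ by at most $1-c_0/8$. The risk is at most $2(1-\bar y)$, so it stays below $\eta$ after $C\ln(2/\eta)$ more layers. Enlarging $C_0$ completes the proof. □
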